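# Hadamard Matrices and the Limits of Concatenated Linear Coding for Symmetric Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear-feedback sum-capacity of the real symmetric $K$-user additive white Gaussian noise broadcast channel (AWGN-BC) can be attained with one complex message point per user, or with one real message point per user modulated by a Hadamard matrix. This paper shows that the Hadamard matrix cannot be avoided. For every $K\ge2$ and every power, linear inner codes carrying $K$ real symbols approach the linear-feedback sum-capacity, with noiseless feedback or as the feedback noise vanishes, if and only if a Hadamard matrix of order $K$ exists. The converse allows arbitrary time-varying coefficients, outer codes and decoders. For three users, noiseless feedback and long inner codes, the loss is $P^3/108+o(P^3)$ nats as the power $P$ tends to zero. We then let the inner code carry any number of symbols. For fixed $K$ and $P$ and feedback noise variance $\sigma^2\to0$, the best concatenated scheme falls short of the noiseless linear-feedback sum-capacity by $\Theta(1/\log(1/\sigma^2))$. Lastly, we prove the Hadamard criterion for the symmetric Gaussian multiple access channel with noiseless feedback.

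## I. Introduction

Linear feedback codes are attractive because they are simple. In the scheme of Schalkwijk and Kailath [2], a message becomes one real number, the message point, and the transmitter corrects the receiver's estimate of it by linear operations. Ozarow and Leung [3] used this idea to enlarge the capacity region of the AWGN-BC, and higher rates followed in [4]–[6]. For the symmetric $K$-user channel, the sum-rate $C_K$ of [6] is the largest that linear use of noiseless feedback allows. Belhadj Amor, Steinberg and Wigger [8] proved this by duality with the multiple access channel (MAC), whose linear-feedback sum-capacity was found in [7].

The code of [6] is complex, so on a real channel it uses two real message points per user. Ahmad, Chance and Love [1] reached $C_K$ with one real message point per user when $K$ is a power of two. They separate the users with the rows of a Hadamard matrix, that is, a square $\pm1$ matrix with orthogonal rows. Truong and Yamamoto [9] gave a posterior matching code for every $K$ that is the order of a Hadamard matrix. In both works the matrix is a design choice. A general real linear code may use any coefficients, need not be periodic, and need not null interference, so one might expect a better design to work for every $K$. We ask whether this is so.

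A second question concerns feedback noise. With noisy feedback, a linear scheme with one message point achieves no positive rate on its own [1], [10], [11]. The remedy in [1], [11] is to use it as an inner code beneath an open-loop outer code. In this way [1] achieves every sum-rate below $C_K$ once the feedback noise is small enough. Some gain over the no-feedback region is available at every feedback noise level [12], [13], but these results do not say how small the noise must be to retain nearly the whole gain. With one message point per user, feedback noise caps the received signal-to-noise ratio (SNR) and hence the useful blocklength. An inner code that keeps introducing new message points has no such limit on its blocklength, and might be far more robust.

Both questions concern the number of real symbols that the inner code carries, which we call its dimension. For the real symmetric channel with independent noises, we prove the following.

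- Inner codes of dimension $K$ approach $C_K$ if and only if a Hadamard matrix of order $K$ exists (Theorem 1). They therefore fall short at every power whenever $K>2$ is not a multiple of four.
- For $K=3$, noiseless feedback and inner blocklength tending to infinity, the shortfall is $P^3/108+o(P^3)$ nats as $P\to0$ (Theorem 2).
- For fixed $K\ge2$ and $P$, the best concatenated scheme, over all dimensions and blocklengths, loses $\Theta(1/\log(1/\sigma^2))$ relative to $C_K$ as $\sigma^2\to0$ (Theorem 3). The largest feedback noise variance compatible with a loss $\delta$ is thus $e^{-\Theta(1/\delta)}$.
- On the symmetric Gaussian MAC with noiseless feedback, linear codes with one real message point per sender achieve the sum-capacity if and only if a Hadamard matrix of order $K$ exists (Theorem 4).

The main contributions are the converses; the codes we use are variants of those in [1], [6]. The converses start from the duality idea of [8] and the dependence balance argument of [7], [15]. We rewrite the latter as an exact identity and study the codes for which its remainder is small. The geometric eigenvalue pattern in Section V is known from the analysis of Kramer's code [4], [7], and we show that it is forced. For single-user channels with colored noise, the benefit of a second message dimension is studied in [18]. We make no claim about codes that use the feedback nonlinearly.

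Section II gives the framework and Section III the inner codes. Section IV develops bounds valid for all linear inner codes. Section V treats one message point per user, Section VI treats feedback noise, and Section VII treats the MAC. Section VIII concludes.

## II. General Framework for Concatenated Linear Coding

### A. Channel Setup

A transmitter with average power $P>0$ sends independent messages to $K\ge2$ receivers. At time $\ell$, receiver $k$ observes
$$y_k[\ell]=x[\ell]+z_k[\ell],$$
and the transmitter learns $y_k[\ell]+n_k[\ell]$ before time $\ell+1$. All signals are real. The noises $z_k[\ell]\sim\mathcal N(0,1)$ and $n_k[\ell]\sim\mathcal N(0,\sigma^2)$ are mutually independent, and $\sigma^2=0$ means noiseless feedback. Logarithms are natural.

### B. Inner and Outer Codes

**Definition 1.** A *linear inner code* of blocklength $L$ and *dimension* $D$ maps $\boldsymbol\theta\in\mathbb R^D$ to
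$$\mathbf x=\mathbf G\boldsymbol\theta+\sum_{k=1}^K\mathbf F_k(\mathbf z_k+\mathbf n_k),\tag{1}$$
where $\mathbf G\in\mathbb R^{L\times D}$ and each $\mathbf F_k\in\mathbb R^{L\times L}$ is strictly lower triangular.

Repeated use of (1) creates a memoryless broadcast *superchannel* from $\boldsymbol\theta$ to $(\mathbf y_1,\dots,\mathbf y_K)$. An *outer code* is any code without feedback for this superchannel such that the overall power is at most $P$. Let $C^{(D)}(\sigma^2)$ be the supremum of the achievable sum-rates, per use of the original channel, over all outer codes and all inner codes of dimension at most $D$. Let $C^{(\infty)}(\sigma^2)=\sup_D C^{(D)}(\sigma^2)$.

**Remark 1.** The scheme of [1] has $D=K$, a separate encoder for each coordinate of $\boldsymbol\theta$, and linear inner decoders. Our converses also allow joint outer encoding, such as dirty paper coding, and arbitrary decoders. Taking $\mathbf G=\mathbf I$ covers the general linear-feedback codes of [8]. Our achievability results use only single-user outer codes.

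### C. The Linear-Feedback Sum-Capacity

The function
$$f_K(u)=\frac{4\sinh^2(u/2)}{K(1-e^{-u/K})}$$
increases from $0$ to $\infty$ on $(0,\infty)$. Define $u_*$ by $f_K(u_*)=P$, and put
$$C_K=\frac{u_*}2,\qquad t_*=\frac{u_*}K,\qquad b=e^{t_*},\qquad \phi=\frac{K(1-b^{-1})}{1-b^{-K}}.\tag{2}$$
Then $b^K=1+P\phi$ and $b^{K-1}=1+\frac PK\phi(K-\phi)$. Hence $C_K=\frac12\log(1+P\phi)$ is the sum-rate of [1], [6], [8].

## III. A Linear Inner Code from Periodic Signatures

We first put the interference-nulling code of [1] in a form that accepts any periodic signatures. Below, $\mathbf e_k$ is a standard basis vector and $^H$ denotes conjugate transposition.

**Lemma 1.** Let $\mathbf c[\ell]\in\mathbb C^K$ be a sequence of period $N$ that has unit-modulus entries and spans $\mathbb C^K$. Let $\beta\in(0,1)$, and suppose that
$$\boldsymbol\Gamma_i=\sum_{r\ge1}\beta^{2r}\,\overline{\mathbf c[i+r]}\,\mathbf c[i+r]^T$$
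satisfies $\operatorname{tr}\boldsymbol\Gamma_i^{-1}\le P$ for every $i$. Put $D=K$ if the sequence is real, and $D=2K$ otherwise. With noiseless feedback, inner codes of dimension $D$ achieve sum-rates tending to $K\log(1/\beta)$ as their blocklength grows. Moreover, as $\sigma^2\to0$,
$$C^{(D)}(\sigma^2)\ge K\log(1/\beta)-O\big(1/\log(1/\sigma^2)\big).$$

*Proof:* We compute energies for the real case. In the complex case, two real channel uses form one complex use. This doubles all energies and noise variances and leaves the rate per real use unchanged.

Let $L>N$, $q_k[\ell]=\beta^\ell c_k[\ell]$ and $r_i=N\lfloor(L-i)/N\rfloor$. Define
$$F_k[i+r,i]=-\beta^r\,\overline{c_k[i]}\;\mathbf c[i+r]^T\boldsymbol\Gamma_i^{-1}\mathbf e_k,\qquad 1\le r\le r_i,$$
with all other entries zero. By periodicity, the first $r_i$ terms of $\boldsymbol\Gamma_i$ sum to $(1-\beta^{2r_i})\boldsymbol\Gamma_i$. Therefore
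$$\mathbf q_j^H\mathbf F_k\mathbf e_i=-\delta_{jk}(1-\beta^{2r_i})\,\overline{q_k[i]},\qquad \|\mathbf F_k\mathbf e_i\|^2\le(\boldsymbol\Gamma_i^{-1})_{kk}.\tag{3}$$
The last $N\ge2$ columns of $\mathbf F_k$ vanish. If $\sigma^2L\le1$, the feedback terms use energy at most $(1+\sigma^2)(L-N)P\le(L-1)P$.

By the spanning assumption, there are fixed vectors $\mathbf g_k$, supported on the first $N$ positions, with $\mathbf q_j^H\mathbf g_k=\delta_{jk}$. Take them as the columns of $\mathbf G$ and divide the remaining energy $P$ equally among the users. Receiver $k$ computes
$$\mathbf q_k^H\mathbf y_k=\theta_k+\sum_{i=1}^L\overline{q_k[i]}\Big(\beta^{2r_i}z_k[i]-(1-\beta^{2r_i})n_k[i]\Big).$$
Since $r_i>L-i-N$, we have
$$\sum_{i=1}^L\beta^{2i+4r_i}\le\frac{\beta^{2L-4N}}{1-\beta^2}.\tag{4}$$
Each user thus sees an AWGN channel with SNR at least $c/(\beta^{2L}+\sigma^2)$, where $c>0$ does not depend on $L$ or $\sigma^2$.

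For $\sigma^2=0$, let $L\to\infty$. For small $\sigma^2>0$, take the least $L$ with $\beta^{2L}\le\sigma^2$, which satisfies $\sigma^2L\le1$. In both cases single-user outer codes achieve the sum-rate $K\log(1/\beta)-O(1/L)$. ∎

**Corollary 1.** Let $D=K$ if a Hadamard matrix of order $K$ exists, and $D=2K$ otherwise. Then $C^{(D)}(0)\ge C_K$, and $C^{(D)}(\sigma^2)\ge C_K-O(1/\log(1/\sigma^2))$ as $\sigma^2\to0$.

*Proof:* Let $\mathbf c[\ell]$ cycle through the columns of the Hadamard matrix, or of the Fourier matrix of order $K$, and take $\beta=b^{-1/2}$. The eigenvalues of $\boldsymbol\Gamma_i$ are $Kb^{-r}/(1-b^{-K})$ for $r=1,\dots,K$. Hence $\operatorname{tr}\boldsymbol\Gamma_i^{-1}=f_K(u_*)=P$. ∎

## IV. Bounds for Arbitrary Linear Inner Codes

### A. Reduction to a Dual System

**Definition 2.** A *dual system* of length $L$ is a list of matrices $\mathbf A_k\in\mathbb R^{L\times d_k}$, where $d_k\ge0$ for $k=1,\dots,K$. Its output is
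$$\mathbf v=\sum_{k=1}^K\mathbf A_k\boldsymbol\xi_k+\mathbf w,$$
where $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K,\mathbf w$ are independent standard Gaussian vectors. Write $\mathbf A=[\mathbf A_1\cdots\mathbf A_K]$, $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_K)$ and $v^{\ell-1}=(v[1],\dots,v[\ell-1])$. The *information* and *energy* of the system are
$$J=I(\boldsymbol\xi;\mathbf v)=\tfrac12\log\det(\mathbf I+\mathbf A^T\mathbf A),\qquad \mathcal E=\sum_{k,\ell}\operatorname{Var}\big((\mathbf A_k\boldsymbol\xi_k)[\ell]\,\big|\,v^{\ell-1}\big).$$
The system is *feasible* if
$$\mathcal E+\sigma^2\|\mathbf A\|_F^2\le(1+\sigma^2)LP.\tag{5}$$

We use the following known theorem [16], [17, Ch. 9]. Consider a Gaussian vector broadcast channel without feedback, with channel matrices $\mathbf H_k$, identity noise covariances and power $S$. Its sum-capacity is the maximum of $\frac12\log\det(\mathbf I+\sum_k\mathbf H_k^T\mathbf S_k\mathbf H_k)$ over $\mathbf S_k\succeq0$ with $\sum_k\operatorname{tr}\mathbf S_k\le S$.

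**Lemma 2.** Suppose that the sum-rate $R$ is achievable with an inner code of blocklength $L$ and dimension $D$. Then:

(a) some feasible dual system of length $L$ has $J\ge LR$;

(b) some feasible dual system of length $L$ has $\sum_kd_k\le D$ and $J\ge LR-\frac{KD}2\log2$.

Also, $C^{(D)}(\sigma^2)$ is nonincreasing in $\sigma^2$.

*Proof:* Reducing $D$ if necessary, assume that $\mathbf G$ has orthonormal columns. The superchannel noise at receiver $k$ has covariance
$$\boldsymbol\Omega_k=\mathbf I+\mathbf F_k+\mathbf F_k^T+(1+\sigma^2)\sum_j\mathbf F_j\mathbf F_j^T\succeq(\mathbf I+\mathbf F_k)(\mathbf I+\mathbf F_k)^T\succ0.$$
The outer code has no feedback, so only these marginal noise laws matter. Apply the quoted theorem with $\mathbf H_k=\boldsymbol\Omega_k^{-1/2}\mathbf G$ and $\mathbf S_k=\boldsymbol\Omega_k^{1/2}\mathbf A_k\mathbf A_k^T\boldsymbol\Omega_k^{1/2}$. The sum-capacity of the superchannel is the maximum of $\frac12\log\det(\mathbf I+\mathbf M^T\mathbf M)$, where $\mathbf M=\mathbf G^T\mathbf A$, subject to
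$$\sum_k\operatorname{tr}(\mathbf A_k^T\boldsymbol\Omega_k\mathbf A_k)+(1+\sigma^2)\sum_k\|\mathbf F_k\|_F^2\le LP.\tag{6}$$
This constraint tightens as $\sigma^2$ grows, which proves the last claim.

Expanding the squares shows that $(1+\sigma^2)$ times the left side of (6) equals
$$\sum_kE\big\|\mathbf A_k\boldsymbol\xi_k+(1+\sigma^2)\mathbf F_k^T\mathbf v\big\|^2+\sigma^2\|\mathbf A\|_F^2 .$$
Entry $\ell$ of $\mathbf F_k^T\mathbf v$ depends only on later entries of $\mathbf v$. After the order of time is reversed, the first sum is therefore at least $\mathcal E$. So every $\mathbf A$ satisfying (6) gives a feasible system. Since $\mathbf M^T\mathbf M\preceq\mathbf A^T\mathbf A$, a maximizer gives (a).

For (b), note that deleting columns of $\mathbf A$ preserves (6). Multiply each maximizing $\mathbf A_k$ on the right by an orthogonal matrix so that $\mathbf G^T\mathbf A_k$ has at most $D$ nonzero columns, and delete the others. Now $\mathbf M$ has at most $KD$ columns, and
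$$\det(\mathbf I+\mathbf M^T\mathbf M)=\sum_{\mathcal S}\det(\mathbf M_{\mathcal S}^T\mathbf M_{\mathcal S}),$$
where $\mathcal S$ ranges over the sets of columns. The terms with $|\mathcal S|>D$ vanish. Hence some $\mathcal S$ with $|\mathcal S|\le D$ contributes at least a fraction $2^{-KD}$ of the sum. Keep only these columns. ∎

### B. An Energy Identity

Fix a dual system. At time $\ell$, whose index we often omit, define
$$X_k=(\mathbf A_k\boldsymbol\xi_k)[\ell]-E\big[(\mathbf A_k\boldsymbol\xi_k)[\ell]\,\big|\,v^{\ell-1}\big],\qquad V=v[\ell]-E\big[v[\ell]\,\big|\,v^{\ell-1}\big]=\sum_kX_k+w[\ell],$$
$$B_k=E[V\,|\,\boldsymbol\xi_k,v^{\ell-1}],\qquad u=2I(\boldsymbol\xi;v[\ell]\,|\,v^{\ell-1}),\qquad t_k=2I(\boldsymbol\xi_k;v[\ell]\,|\,v^{\ell-1}).$$
All variables are jointly Gaussian, and $X_k$ is a function of $(\boldsymbol\xi_k,v^{\ell-1})$. Hence
$$EV^2=e^u,\qquad EB_k^2=e^u(1-e^{-t_k}),\qquad\sum_kE[X_kB_k]=\sum_kE[X_kV]=e^u-1.\tag{7}$$
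The dependence among the users that remains at the end of the block is
$$T=\sum_kh(\boldsymbol\xi_k|\mathbf v)-h(\boldsymbol\xi|\mathbf v)\ge0 .$$

We need three constants:
$$\tau=\frac{2\sinh(u_*/2)}{K(1-e^{-t_*})},\qquad\alpha=2\tau\cosh(u_*/2),\qquad\lambda=\tau^2e^{-t_*}.$$
Because $K\ge2$,
$$1<\sqrt\lambda=\frac{\sinh(Kt_*/2)}{K\sinh(t_*/2)}<\cosh(u_*/2).\tag{8}$$
Together with $\sqrt\lambda<\tau$, this gives $\alpha>\lambda$. Put
$$\psi(x)=e^{-x}-1+x,\qquad\chi(u)=\sinh\frac u2-\sinh\frac{u_*}2-\frac{u-u_*}2\cosh\frac{u_*}2 .$$
The function $\psi$ is convex and nonnegative and vanishes only at $0$. On $[0,\infty)$, the function $\chi$ is convex and nonnegative and vanishes only at $u_*$.

With $\gamma=\tau e^{-u/2}$ and $\eta_k=E(X_k-\gamma B_k)^2$, define the *excess* at time $\ell$ by
$$\epsilon_\ell=\sum_k\eta_k+\lambda\sum_k\psi(t_k-t_*)+4\tau\chi(u)\ge0.\tag{9}$$

**Lemma 3.** The total excess $\Delta=\sum_\ell\epsilon_\ell+2\lambda T$ of any dual system satisfies
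$$\Delta=\mathcal E-LP+2(\alpha-\lambda)(LC_K-J).$$
In particular, every feasible system satisfies
$$0\le\Delta\le\sigma^2LP+2(\alpha-\lambda)(LC_K-J).\tag{10}$$

*Proof:* By (7),
$$\sum_kEX_k^2=\sum_k\eta_k+4\tau\sinh(u/2)-\tau^2\sum_k(1-e^{-t_k}).$$
At $u=u_*$ and $t_1=\dots=t_K=t_*$, the last two terms total $f_K(u_*)=P$. Subtracting their tangent plane at that point gives
$$\sum_kEX_k^2=P+\alpha(u-u_*)-\lambda\sum_k(t_k-t_*)+\epsilon_\ell .$$
Now sum over $\ell$. By the chain rule, the values of $u$ sum to $2J$. The values of $\sum_kt_k$ sum to $2\sum_kI(\boldsymbol\xi_k;\mathbf v)=2(J-T)$. ∎

For $\sigma^2=0$, Lemmas 2 and 3 recover the bound $C^{(\infty)}(0)\le C_K$ of [8].

### C. The Cost of a Message Dimension

Let $\nu$ range over the eigenvalues of all the matrices $\mathbf A_k^T\mathbf A_k$, with multiplicity. Define the *effective dimension*
$$\mu=\sum_\nu\frac\nu{1+\nu}.$$
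A strongly used coordinate contributes almost $1$ to $\mu$, and an unused one contributes $0$. By Fischer's determinant inequality,
$$2J\le\sum_\nu\log(1+\nu).\tag{11}$$
The next lemma shows that each effective dimension has a fixed cost, however gradually it is introduced.

**Lemma 4.** Every dual system satisfies $\Delta\ge\kappa\mu$, where $\kappa=(\sqrt\lambda-1)^2/(K+2)>0$.

*Proof:* Let $\boldsymbol\xi_{-k}$ collect the $\boldsymbol\xi_j$ with $j\ne k$. On linear functions $U$ of $(\boldsymbol\xi,\mathbf w)$, define the seminorm
$$|U|_k=\operatorname{Var}(U\,|\,\mathbf v,\boldsymbol\xi_{-k})^{1/2}.$$
Let $\mathbf Q_k=(\mathbf I+\mathbf A_k^T\mathbf A_k)^{-1}$, the covariance of $\boldsymbol\xi_k$ given $(\mathbf v,\boldsymbol\xi_{-k})$. Since $X_k[\ell]$ differs from $(\mathbf A_k\boldsymbol\xi_k)[\ell]$ by a function of $\mathbf v$,
$$\sum_{k,\ell}|X_k[\ell]|_k^2=\sum_k\operatorname{tr}(\mathbf Q_k\mathbf A_k^T\mathbf A_k)=\mu.\tag{12}$$

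Next let $U_k[\ell]=e^{-(u-t_k)/2}(V-B_k)$. These are the unit-variance innovations of $\mathbf v-\mathbf A_k\boldsymbol\xi_k$, whose covariance is $\boldsymbol\Xi_k=\mathbf I+\sum_{j\ne k}\mathbf A_j\mathbf A_j^T$. They form the vector $\mathbf W_k(\mathbf v-\mathbf A_k\boldsymbol\xi_k)$ for a matrix $\mathbf W_k$ with $\mathbf W_k^T\mathbf W_k=\boldsymbol\Xi_k^{-1}$. Consequently,
$$\sum_\ell\big(|X_k[\ell]|_k^2-|U_k[\ell]|_k^2\big)=\operatorname{tr}(\mathbf I-\mathbf Z_k),\qquad \mathbf Z_k=\mathbf Q_k^{1/2}(\mathbf I+\mathbf A_k^T\boldsymbol\Xi_k^{-1}\mathbf A_k)\mathbf Q_k^{1/2}.$$
The middle factor of $\mathbf Z_k$ is the inverse covariance of $\boldsymbol\xi_k$ given $\mathbf v$. Therefore
$$\operatorname{tr}(\mathbf I-\mathbf Z_k)\le-\log\det\mathbf Z_k=2I(\boldsymbol\xi_k;\boldsymbol\xi_{-k}|\mathbf v)\le2T,$$
and so
$$\sum_{k,\ell}|U_k[\ell]|_k^2\ge\mu-2KT.\tag{13}$$

We now compare $U_k$ and $X_k$ at each time. Put $x=t_k-t_*$. Then
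$$X_k-\gamma B_k=X_k+\sqrt\lambda\,e^{-x/2}U_k-\gamma V .$$
The left side has seminorm at most $\sqrt{\eta_k}$, while $|V|_k=0$ and $|U_k|_k\le1$. Also $(1-e^{-x/2})^2=\psi(x)-2\psi(x/2)\le\psi(x)$. The triangle inequality gives
$$\sqrt\lambda\,|U_k|_k\le|X_k|_k+\sqrt{\eta_k}+\sqrt{\lambda\psi(t_k-t_*)} .$$
Apply Minkowski's inequality over all pairs $(k,\ell)$, and use (9), (12) and (13):
$$\sqrt\lambda\big(\sqrt\mu-\sqrt{2KT}\big)\le\sqrt\mu+\Big(2\sum_\ell\epsilon_\ell\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $(\sqrt\lambda-1)\sqrt\mu\le\sqrt{(K+2)\Delta}$. The constant $\kappa$ is positive by (8). ∎

## V. Coding with One Message Point per User

Consider a dual system with $d_1=\dots=d_K=1$. At time $\ell$, let $\zeta_k$ be the error $\xi_k-E[\xi_k|v^{\ell-1}]$ scaled to unit variance. Let $\boldsymbol\Sigma_\ell$ be the correlation matrix of these errors.

Write $X_k=a_k\zeta_k$ and $\boldsymbol\rho=\boldsymbol\Sigma_\ell\mathbf a$. Then $E[\zeta_kV]=\rho_k$ and $B_k=\rho_k\zeta_k$. Hence
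$$\rho_k^2=e^u(1-e^{-t_k}),\qquad\mathbf a^T\boldsymbol\rho=e^u-1,\qquad\sum_k\eta_k=\|\mathbf a-\gamma\boldsymbol\Sigma_\ell\mathbf a\|^2.\tag{14}$$
After $v[\ell]$ is observed, the error becomes $\zeta_k-e^{-u}\rho_kV$, which has variance $e^{-t_k}$. Thus
$$(\boldsymbol\Sigma_{\ell+1})_{jk}=e^{(t_j+t_k)/2}\big((\boldsymbol\Sigma_\ell)_{jk}-e^{-u}\rho_j\rho_k\big).\tag{15}$$

### A. Necessity of a Hadamard Matrix

**Lemma 5.** Fix $K$ and $P$. Suppose that a sequence of dual systems has $\sum_kd_k\le K$, $\mathcal E\le LP$, $L\to\infty$ and $\liminf J/L\ge C_K$. Then eventually every $d_k$ equals $1$, and a Hadamard matrix of order $K$ exists.

*Proof:* By Lemma 3, $\sum_\ell\epsilon_\ell=o(L)$. We can therefore choose in each system a window of $K$ consecutive times whose total excess tends to zero. Label these times $1,\dots,K$. By (9), at each of them
$$u\to u_*,\qquad t_k\to t_*,\qquad\eta_k\to0,\qquad\gamma\to\tau e^{-u_*/2}=1/\phi .$$
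A user with $d_k=0$ has $t_k=0$. So eventually every $d_k$ is positive, and hence equal to $1$.

Pass to a subsequence along which $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_K$ converge and the sign vector of $\boldsymbol\rho$ at time $j$ is a fixed $\mathbf s_j\in\{\pm1\}^K$. We keep the same names for the limit matrices. By (14), at time $j$,
$$\boldsymbol\rho\to\sqrt{b^K(1-b^{-1})}\;\mathbf s_j,\qquad \mathbf a-\boldsymbol\rho/\phi\to\mathbf 0.$$
Taking limits in $\boldsymbol\rho=\boldsymbol\Sigma_j\mathbf a$ and in (15) yields
$$\boldsymbol\Sigma_j\mathbf s_j=\phi\,\mathbf s_j\quad(j\le K),\qquad\boldsymbol\Sigma_{j+1}=b\boldsymbol\Sigma_j-(b-1)\mathbf s_j\mathbf s_j^T\quad(j<K).\tag{16}$$

We claim that, for $1\le i<j\le K$,
$$\boldsymbol\Sigma_j\mathbf s_i=\phi\,b^{\,j-i-K}\mathbf s_i\qquad\text{and}\qquad\mathbf s_i^T\mathbf s_j=0.$$
The first identity implies the second. Indeed, $j-i<K$, so $\mathbf s_i$ and $\mathbf s_j$ are then eigenvectors of the symmetric matrix $\boldsymbol\Sigma_j$ with different eigenvalues.

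For $j=i+1$, the first identity follows from (16), because $b\phi-K(b-1)=\phi b^{1-K}$ by (2). If the claim holds for $(i,j)$ with $j<K$, then (16) and orthogonality give $\boldsymbol\Sigma_{j+1}\mathbf s_i=b\boldsymbol\Sigma_j\mathbf s_i$. This is the first identity for $(i,j+1)$, and the claim follows by induction. Thus $[\mathbf s_1\cdots\mathbf s_K]$ is a Hadamard matrix. ∎

**Theorem 1.** For every $K\ge2$ and $P>0$, the following are equivalent:

1. A Hadamard matrix of order $K$ exists.
2. $C^{(K)}(\sigma^2)\to C_K$ as $\sigma^2\downarrow0$.
3. $C^{(K)}(0)=C_K$.

Moreover, $C^{(D)}(0)<C_K$ for every $D<K$.

*Proof:* We have $C^{(K)}(\sigma^2)\le C^{(K)}(0)\le C_K$. So statement 1 implies statement 2 by Corollary 1, and statement 2 implies statement 3.

Now let $\sigma^2=0$ and suppose that $C^{(D)}(0)=C_K$ for some $D\le K$. Take inner codes of dimension at most $D$ with achievable sum-rates $R\to C_K$. We first show that their blocklengths diverge. For the system of Lemma 2(a), inequality (11) gives
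$$e^{-2R}\ge e^{-2J}\ge\prod_\nu\Big(1-\frac\nu{1+\nu}\Big)\ge1-\mu .$$
By Lemma 4 and (10),
$$\kappa(1-e^{-2R})\le2(\alpha-\lambda)L(C_K-R),$$
so $L\to\infty$. The systems of Lemma 2(b) then satisfy the hypotheses of Lemma 5. Hence $D\ge\sum_kd_k=K$, and a Hadamard matrix of order $K$ exists. ∎

**Remark 2.** The order of a Hadamard matrix is $1$, $2$ or a multiple of $4$. So $C^{(K)}(0)<C_K$ at every power for $K=3,5,6,7,9,\dots$. The Hadamard conjecture asserts that every multiple of $4$ occurs as an order. By Theorem 1, it is equivalent to the statement that, at any one fixed power, $C^{(K)}(0)=C_K$ whenever $4$ divides $K$.

### B. The Loss for Three Users at Low Power

The proof of Lemma 5 uses compactness and does not measure the loss. We now compute it at low power in the first case where it occurs. Let $K=3$ and $\sigma^2=0$. Let $\bar C$ be the limit superior, as $L\to\infty$, of the best sum-rate achievable with an inner code of blocklength $L$ and dimension at most $3$. Rates for noiseless feedback are defined in the same long-block limit in [1].

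**Theorem 2.** As $P\to0$,
$$C_3-\bar C=\frac{P^3}{108}+o(P^3).$$

*Proof:* We begin with the converse. As $P\to0$,
$$u_*=P+O(P^2),\qquad\phi=1+P/3+O(P^2),\qquad\tau\to1,\qquad\lambda\to1,\qquad\alpha\to2 .$$
We show that, in any dual system with $\sum_kd_k\le3$, any four consecutive times have total excess at least $(2/27-o(1))P^3$. All error terms below are uniform over systems and times. We may assume that each of the four excesses is at most $P^3$.

By (9), $t_k=P/3+O(P^{3/2})$, so every $d_k$ equals $1$. Since $\chi(u)\ge(u-u_*)^3/48$ for $u\ge u_*$, we also have $u=O(P)$. By (14), both $\boldsymbol\rho$ and $\mathbf a$ equal $\sqrt{P/3}\,(\mathbf s_\ell+o(1))$ for some $\mathbf s_\ell\in\{\pm1\}^3$. Then $e^u-1=\mathbf a^T\boldsymbol\rho$ gives $u=P+o(P)$, and so
$$1/\gamma=\phi\,e^{(u-u_*)/2}=1+P/3+o(P).$$
Write $\boldsymbol\Sigma_\ell=\mathbf I+\frac P3\mathbf E_\ell$, where $\mathbf E_\ell$ is symmetric with zero diagonal. By (9) and (14),
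$$\epsilon_\ell\ge(1+o(1))\frac{P^3}{27}\,\big\|\big(\mathbf E_\ell-(1+o(1))\mathbf I\big)(\mathbf s_\ell+o(1))\big\|^2.\tag{17}$$

For every symmetric $3\times3$ matrix $\mathbf M$ with zero diagonal and every sign vector $\mathbf s$,
$$\|\mathbf M\mathbf s\|^2\ge\tfrac12\|\mathbf M\|_F^2.\tag{18}$$
To see this, conjugate by $\operatorname{diag}(\mathbf s)$ and use $(x+y)^2+(x+z)^2+(y+z)^2\ge x^2+y^2+z^2$. Since $\epsilon_\ell\le P^3$, inequalities (17) and (18) show that $\mathbf E_\ell=O(1)$.

Put $\mathbf S_\ell=\mathbf s_\ell\mathbf s_\ell^T-\mathbf I$ and $\mathbf M_\ell=\mathbf E_\ell-\mathbf S_\ell/2$. Then $\mathbf M_\ell\mathbf s_\ell=(\mathbf E_\ell-\mathbf I)\mathbf s_\ell$, so
$$\epsilon_\ell\ge\frac{P^3}{54}\big(\|\mathbf M_\ell\|_F^2-o(1)\big).$$
The recursion (15) gives $\mathbf E_{\ell+1}=\mathbf E_\ell-\mathbf S_\ell+o(1)$. For each of the first two times $\ell$ of the window, therefore,
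$$\mathbf M_\ell-\mathbf M_{\ell+2}=\tfrac12(\mathbf S_\ell+2\mathbf S_{\ell+1}+\mathbf S_{\ell+2})+o(1).$$
We have $\|\mathbf S_i\|_F^2=6$. Since $\mathbf s_i^T\mathbf s_j$ is odd, we also have $\operatorname{tr}(\mathbf S_i\mathbf S_j)=(\mathbf s_i^T\mathbf s_j)^2-3\ge-2$. It follows that
$$2\|\mathbf M_\ell\|_F^2+2\|\mathbf M_{\ell+2}\|_F^2\ge\|\mathbf M_\ell-\mathbf M_{\ell+2}\|_F^2\ge\tfrac14(36-20)-o(1)=4-o(1).$$
Adding the two pairs proves the bound on the window.

Now use Lemma 2(b) and (10), and let $L\to\infty$ with $P$ fixed. This gives $2(\alpha-\lambda)(C_3-\bar C)\ge(1/54-o(1))P^3$. Since $\alpha-\lambda\to1$, the converse follows.

For achievability, apply Lemma 1 to the first three rows of a Hadamard matrix of order $4$, with $\beta=e^{-t/2}$. Then $\boldsymbol\Gamma_i$ is the leading $3\times3$ block of the matrix formed in the same way from all four rows. Let $\mathbf Y$ be the inverse of that $4\times4$ matrix. Its eigenvalues are $y_r=e^{rt}(1-e^{-4t})/4$ for $r=1,\dots,4$, and its unit eigenvectors have entries $\pm\frac12$. The Schur complement formula gives
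$$\operatorname{tr}\boldsymbol\Gamma_i^{-1}=\operatorname{tr}\mathbf Y-\frac{(\mathbf Y^2)_{44}}{Y_{44}}=\sum_ry_r-\frac{\sum_ry_r^2}{\sum_ry_r}=f_3(3t)\,\frac{3\sinh2t}{4\sinh(3t/2)\cosh(t/2)} .$$
The last fraction is $1+t^2/6+O(t^4)$. Setting the trace equal to $P$ gives $t=P/3+O(P^2)$ and $f_3(3t)=P-P^3/54+O(P^4)$. Since $f_3'(u)=1+O(u)$, the achieved sum-rate $3t/2$ equals $C_3-P^3/108+O(P^4)$. ∎

## VI. The Cost of Small Feedback Noise

We now remove the restriction on the dimension. By (5), feedback noise bounds $\|\mathbf A\|_F^2$. A code of positive rate then needs an effective dimension of order at least $L/\log(1/\sigma^2)$, and Lemma 4 turns this into a loss in rate.

**Theorem 3.** For every $K\ge2$ and $P>0$, there are constants $c_1,c_2,\sigma_0>0$ such that, for $0<\sigma^2\le\sigma_0^2$,
$$C_K-\frac{c_1}{\log(1/\sigma^2)}\le C^{(2K)}(\sigma^2)\le C^{(\infty)}(\sigma^2)\le C_K-\frac{c_2}{\log(1/\sigma^2)} .$$
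If a Hadamard matrix of order $K$ exists, the same holds with $C^{(K)}$ in place of $C^{(2K)}$.

*Proof:* The lower bounds are Corollary 1. For the upper bound, let $0<\sigma^2<1$, let $R$ be achievable with any inner code, and take the system of Lemma 2(a). By (5),
$$\sum_\nu\nu=\|\mathbf A\|_F^2\le2LP/\sigma^2.$$
For $\nu\ge0$ and $\Lambda>0$, we have $\log(1+\nu)\le\nu$ and $\log(1+\nu)\le\log\Lambda+\frac{1+\nu}\Lambda-1$. Averaging these bounds with weights $\frac1{1+\nu}$ and $\frac\nu{1+\nu}$ gives
$$\log(1+\nu)\le\frac\nu{1+\nu}\log\Lambda+\frac\nu\Lambda .$$
Take $\Lambda=\sigma^{-4}$ and use (11) to obtain
$$LR\le J\le\mu\log(1/\sigma^2)+\sigma^2LP .$$
Lemma 4 and (10) now give
$$2(\alpha-\lambda)(C_K-R)\ge\kappa\,\frac{R-\sigma^2P}{\log(1/\sigma^2)}-\sigma^2P .$$
If $R\ge C_K/2$, the right side is at least $\kappa C_K/(4\log(1/\sigma^2))$ once $\sigma^2$ is below a threshold that depends only on $K$ and $P$. If $R<C_K/2$, the claimed bound holds trivially for small $\sigma^2$. ∎

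**Remark 3.** Theorem 2 of [1] guarantees, for $K$ a power of two, a feedback noise level at which the sum-rate $C_K-\delta$ is achievable. Theorem 3 above and monotonicity in $\sigma^2$ show that the largest such level, over all concatenated linear schemes, is $e^{-\Theta(1/\delta)}$ as $\delta\to0$. Dimensions beyond $2K$, longer inner codes and dirty paper outer codes can improve only the constant in the exponent. The proof needs $K\ge2$, since for one user $\lambda=1$ and $\kappa=0$.

## VII. One Message Point per Sender on the Multiple Access Channel

Consider the real MAC $y[\ell]=\sum_kx_k[\ell]+z[\ell]$ with i.i.d. standard Gaussian noise, noiseless feedback to all senders, and power $P/K$ per sender. Its sum-capacity over all feedback codes, linear or not, is $C_K$ [14].

A *scalar linear code* has the form $\mathbf x_k=\mathbf p_k\theta_k+\mathbf B_k\mathbf y$. Here $\theta_k\in\mathbb R$ is any function of message $k$, the matrix $\mathbf B_k$ is strictly lower triangular, and the decoder is arbitrary. This is the class of [7, Definition 1] with message points of dimension one. As noted there, Ozarow's two-sender code has dimension one and Kramer's code has dimension two. The sufficiency part of the next theorem is a real version of Kramer's construction [4] (see also [19]), and we prove it for completeness.

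**Theorem 4.** For every $K\ge2$ and $P>0$, scalar linear codes achieve every sum-rate below $C_K$ on this MAC if and only if a Hadamard matrix of order $K$ exists.

*Proof:* For a scalar linear code, the vector
$$\Big(\mathbf I-\sum_k\mathbf B_k\Big)\mathbf y=\sum_k\mathbf p_k\theta_k+\mathbf z$$
and the output $\mathbf y$ are causal linear functions of each other. Consider the dual system $\mathbf A_k=\sqrt{\operatorname{Var}\theta_k}\,\mathbf p_k$, which has the same covariances. Linear prediction errors depend only on covariances, so $\mathcal E\le\sum_kE\|\mathbf x_k\|^2\le LP$. The Gaussian maximum entropy property gives $I(\theta_1,\dots,\theta_K;\mathbf y)\le J$. If every sum-rate below $C_K$ is achievable, Fano's inequality therefore yields a sequence of systems satisfying the hypotheses of Lemma 5. Hence a Hadamard matrix of order $K$ exists.

Conversely, take $\mathbf q_k,\mathbf g_k,\mathbf F_k$ from the real code of Corollary 1, and number the channel uses backwards from $L$ to $1$. Let sender $k$ transmit
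$$\mathbf x_k=\mathbf q_k\theta_k+\mathbf F_k^T\mathbf v,\qquad\text{where }\mathbf v=\Big(\mathbf I+\sum_j\mathbf F_j^T\Big)^{-1}\mathbf y=\sum_j\mathbf q_j\theta_j+\mathbf z .$$
This is a scalar linear code. By (3),
$$x_k[i]=\beta^{2r_i}q_k[i]\theta_k+(\mathbf F_k^T\mathbf z)[i].$$
The diagonal entries of $\boldsymbol\Gamma_i^{-1}$ all equal $P/K$, so $\|\mathbf F_k\|_F^2\le(L-K)P/K$. By (4), the remaining energy $P$ allows $\theta_k$ to range over an interval of length proportional to $\beta^{-L}$. The receiver computes $\mathbf g_k^T\mathbf v=\theta_k+\mathbf g_k^T\mathbf z$, whose noise variance does not depend on $L$. Equally spaced message points then achieve every rate below $\log(1/\beta)=C_K/K$ per sender. ∎

## VIII. Conclusion

On the real symmetric AWGN-BC, linear inner codes with $K$ real message symbols approach the linear-feedback sum-capacity exactly when a Hadamard matrix of order $K$ exists. The same condition decides whether scalar linear codes achieve the feedback sum-capacity of the symmetric Gaussian MAC. Two symbols per user remove the obstruction. However, every effective dimension has a fixed cost, and so no linear inner code improves the order of the $1/\log(1/\sigma^2)$ loss caused by small feedback noise.

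Two questions remain. When no Hadamard matrix of order $K$ exists, the least sufficient dimension lies between $K+1$ and $2K$, and we have not determined it. We have also not matched the two constants in Theorem 3.
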